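# A short proof of the uniform asymptotic normality of location M-estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal approximation for a robust estimate is most useful when it holds simultaneously for all the distributions that may have produced the data. Berrendero and Zamar (2006) obtained such an approximation, over contamination neighborhoods, for location M-estimates computed with a generalized S-scale. We give a short, self-contained proof of their theorem. As in their proof, the score functions are smooth and constant in the tails, the location score is non-decreasing, and the central density is even, unimodal and positive. The argument needs no preliminary consistency result, no exponential inequality and no Berry–Esseen bound. It also covers every fixed fraction of contamination below the breakdown point of the scale. For the scale with 50% breakdown point, this raises the admissible fraction from anything below 25% to anything below 50%.

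*Key words:* M-estimates, GS-estimates, contamination neighborhoods, uniform asymptotics.

*MSC:* 62F35, 62F12.

## 1 Introduction

Robust statistics regards the distribution $F$ of the data as an unknown member of a neighborhood $\mathcal F$ of a parametric model. A limit theorem for each separate $F$ is then not enough, because the sample size needed for a good approximation may be unbounded over $\mathcal F$. One wants the convergence to be uniform.

Results of this kind go back to Hampel (1971) and Huber (1981). Davies (1998) obtained locally uniform results for location and scale, on neighborhoods of unspecified size. Salibian-Barrera and Zamar (2004) gave explicit sizes for location M-estimates with an S-scale, and Omelka and Salibian-Barrera (2010) extended their work to regression. Berrendero and Zamar (2006), hereafter BZ, replaced the S-scale by the generalized S-scale (GS-scale) of Croux, Rousseeuw and Hössjer (1994). Their main result, Theorem 3, gives uniform asymptotic normality for contamination fractions below a threshold $\epsilon_0$, which is 25% when the breakdown point is 50%.

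The proof in BZ is the only one known to us. It takes the uniform consistency of the two estimates from Berrendero (2003) and Salibian-Barrera and Zamar (2004). It then applies McDiarmid's inequality and a Berry–Esseen theorem for U-statistics. Finally, it bounds the asymptotic variance from below by an analysis of several cases, which is the source of the threshold $\epsilon_0$.

In this note we replace those steps by two short arguments. First, each estimating equation is monotone in its own unknown, so its signs at two points close to the root of its linear approximation locate all its solutions. This gives existence, consistency and linearization together. The device is classical: see Huber (1964), and Hjort and Pollard (1993) for the convex version. Second, the GS-scale contributes to the influence function a constant plus a function with uniformly bounded Lebesgue integral. Such a term cannot cancel an odd score that equals $\pm1$ on two half-lines. This observation, which we have not found elsewhere, bounds the variance in one step and makes the threshold $\epsilon_0$ unnecessary.

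Two points in the statement of BZ need care. The location score must be taken non-decreasing, as it is in their proof, and their variance formula has a misprinted sign. Both are explained in Section 5. Our references to BZ follow the manuscript dated September 2004.

Section 2 fixes the notation. Section 3 linearizes the estimates over a general family of distributions, and Section 4 shows that contamination neighborhoods are such families. The main theorem is in Section 5, and Section 6 concludes. All the proofs are collected in the appendix.

## 2 Definitions and technical preliminaries

Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$. Given $b\in(0,1)$, the GS-scale $\hat\sigma_n>0$ and the location M-estimate $\hat\mu_n$ solve

$$
\binom n2^{-1}\sum_{i<j}\chi\Big(\frac{X_i-X_j}{\hat\sigma_n}\Big)=b,
\qquad
\frac1n\sum_{i=1}^n\psi\Big(\frac{X_i-\hat\mu_n}{\hat\sigma_n}\Big)=0. \tag{1}
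$$

Any measurable choice of solution is allowed, and an arbitrary value is assigned when there is none. The corresponding functionals $\sigma=\sigma(F)$ and $\mu=\mu(F)$ solve

$$
\mathrm E\,\chi\Big(\frac{X-Y}{\sigma}\Big)=b,
\qquad
\mathrm E\,\psi\Big(\frac{X-\mu}{\sigma}\Big)=0, \tag{2}
$$

where $X$ and $Y$ are independent with distribution $F$. The score functions satisfy the following conditions.

**A1.** *$\chi$ is even, twice continuously differentiable and non-decreasing on $[0,\infty)$. Also $\chi(0)=0$ and, for some $k>0$, $\chi(x)=1$ when $|x|\ge k$.*

**A2.** *$\psi$ is odd, twice continuously differentiable and non-decreasing. For some $r>0$, $\psi(x)=\operatorname{sgn}(x)$ when $|x|\ge r$.*

We write $Z=(X-\mu)/\sigma$, $Z'=(Y-\mu)/\sigma$ and $Z_i=(X_i-\mu)/\sigma$, and we define

$$
a=\mathrm E\,\psi'(Z),\qquad d=\mathrm E[Z\psi'(Z)],\qquad c=\mathrm E[(Z-Z')\chi'(Z-Z')],
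$$

$$
\bar\chi(z)=\mathrm E\,\chi(z-Z')-b,\qquad J(z)=\psi(z)-\frac{2d}{c}\,\bar\chi(z). \tag{3}
$$

All these quantities depend on $F$. By (2), $\mathrm E J(Z)=0$.

Following Salibian-Barrera and Zamar (2004), we write $W_n=Uo_p(1)$ over $\mathcal F$ if $\sup_{F\in\mathcal F}\mathrm P_F\{|W_n|>\delta\}\to0$ for every $\delta>0$. We call $W_n$ uniformly asymptotically normal (u.a.n.) over $\mathcal F$ if

$$
\sup_{F\in\mathcal F}\ \sup_{x\in\mathbb R}\,\big|\mathrm P_F\{W_n\le x\}-\Phi(x)\big|\longrightarrow0,
$$

where $\Phi$ is the standard normal distribution function.

A supremum over $\mathcal F$ tends to zero exactly when the quantity tends to zero along every sequence $F_n\in\mathcal F$. We use this standard reduction throughout (see, for instance, Kasy, 2019). In the proofs, the sample of size $n$ is drawn from $F_n$, for an arbitrary fixed sequence, and $O_p$ has its usual meaning along that sequence.

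## 3 Uniform linearization of the estimating equations

We need only one property of the family $\mathcal F$: after standardization, all its members lie above a common positive function.

**A3.** *Equations (2) have a unique solution for each $F\in\mathcal F$. Moreover, there is an even, strictly positive function $g$, non-increasing on $[0,\infty)$, such that*

$$
\mathrm P_F\{Z\in B\}\ge\int_B g(z)\,dz\qquad\text{for all }F\in\mathcal F\text{ and all Borel sets }B.
$$

**Theorem 1.** *Assume **A1**–**A3**. Then $a$, $c$ and $d$ are bounded over $\mathcal F$, and $a$ and $c$ are bounded below by positive constants. Equations (1) have a solution with probability tending to one uniformly over $\mathcal F$, and*

$$
\frac{\sqrt n(\hat\mu_n-\mu)}{\sigma}=\frac1{a\sqrt n}\sum_{i=1}^nJ(Z_i)+Uo_p(1)\quad\text{over }\mathcal F. \tag{4}
$$

## 4 GS-scales and contamination neighborhoods

Consider now the neighborhood

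$$
\mathcal F(\epsilon,F_0)=\{(1-\epsilon)F_0+\epsilon H:\ H\text{ any distribution on }\mathbb R\},
$$

and let

$$
\epsilon^*=\min\{\sqrt{1-b},\ 1-\sqrt{1-b}\}\le 1/2 .
$$

This is the breakdown point of the GS-scale (Croux, Rousseeuw and Hössjer, 1994). The usual choice $b=\mathrm E_{F_0\times F_0}\chi(X-Y)$ lies in $(0,1)$ when $F_0$ has a positive density, but any $b\in(0,1)$ will do.

**Theorem 2.** *Assume **A1** and **A2**, and let $F_0$ have an even, unimodal and strictly positive density. If $\epsilon<\epsilon^*$, then $\mathcal F(\epsilon,F_0)$ satisfies **A3**.*

The proof is essentially the breakdown point computation, which we give in full. It is the only place where the size of $\epsilon$ matters.

## 5 Uniform asymptotic normality for location M-estimates

The asymptotic variance suggested by (4) is

$$
v(F)=\sigma^2\,\frac{\mathrm E J^2(Z)}{a^2}. \tag{5}
$$

**Theorem 3.** *Assume **A1** and **A2**, and let $F_0$ have an even, unimodal and strictly positive density. Then, for every $\epsilon<\epsilon^*$, the sequence $\sqrt n(\hat\mu_n-\mu)/\sqrt{v(F)}$ is u.a.n. over $\mathcal F(\epsilon,F_0)$.*

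BZ require $\epsilon<\epsilon_0=\min\{\epsilon^*,\max\{\tilde\epsilon,1-b\}\}$, where $\tilde\epsilon$ is defined through the implosion bias of the scale. Since $\epsilon_0\le\epsilon^*$, Theorem 3 covers their whole range. Table 1 compares the two ranges.

| $k$ | BZ: $\epsilon<\epsilon_0$ | Theorem 3: $\epsilon<\epsilon^*$ |
|---|---|---|
| 0.99 | 0.25 | 0.50 |
| 1.25 | 0.31 | 0.44 |
| 1.50 | 0.36 | 0.40 |
| 1.58 | 0.38 | 0.38 |

Table 1: Bounds on the contamination fraction for Tukey's score $\chi$ and $F_0=\Phi$. The numerical values are those of Table 1 in BZ.

**Remark 1 (monotonicity of $\psi$).** Condition A8 of BZ does not list monotonicity. Their proof uses it, since it applies Theorem 1 of Salibian-Barrera and Zamar (2004), which assumes that $\psi$ is non-decreasing. The condition cannot simply be omitted, as the following example shows.

Let $F=F_0=\Phi$, with density $\varphi$, and take the usual $b$, so that $\sigma=1$. Choose $\psi$ satisfying the rest of **A2**, negative on some interval $(0,x_0)$, positive on $(x_0,\infty)$, and such that $\int_0^\infty x\psi(x)\varphi(x)\,dx=0$. Then

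$$
\mathrm E\,\psi(X-t)=-2e^{-t^2/2}\int_0^\infty\psi(x)\sinh(tx)\varphi(x)\,dx
$$

vanishes only at $t=0$, because $\sinh(tx)/x$ is strictly monotone in $x>0$ when $t\neq0$. Hence $\mu=0$ and $a=\mathrm E[X\psi(X)]=0$, so $v(F)$ is not even defined.

**Remark 2 (the sign of $d$).** Formula (5) is formula (10) of BZ with $2\overline\psi=J$, except that they print a plus sign where (3) has a minus sign. In their proof, $d$ enters as the limit of the derivative of the location equation with respect to the scale. That limit is the negative of the expression in their display (9), and with this reading their variance is exactly (5). The minus sign also appears in the analogous formula (18) of Salibian-Barrera and Zamar (2004). For symmetric $F$ we have $d=0$, and the sign plays no role.

## 6 Conclusions

Under the conditions of Theorem 3, the theorem of BZ follows from Taylor's formula, a second moment computation and the central limit theorem for bounded variables. The contamination model enters only through the lower bound in **A3**. As a result, one need not lower the breakdown point to enlarge the neighborhood. With $b=3/4$ the scale has 50% breakdown point, and the normal approximation is uniform over $\mathcal F(\epsilon,F_0)$ for each fixed $\epsilon<1/2$.

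## Appendix: proofs

We begin with the decomposition of Hoeffding (1948), in the bounded case.

**Lemma 1.** *Let $Z,Z',Z_1,\dots,Z_n$ be i.i.d. with a distribution that may depend on $n$, and let $h$ be a fixed bounded symmetric kernel. Put $\theta=\mathrm E\,h(Z,Z')$ and $h_1(z)=\mathrm E\,h(z,Z')-\theta$. Then*

$$
\binom n2^{-1}\sum_{i<j}h(Z_i,Z_j)=\theta+\frac2n\sum_{i=1}^nh_1(Z_i)+O_p(n^{-1})=\theta+O_p(n^{-1/2}).
$$

**Proof of Lemma 1:** The first remainder is the average of the $\binom n2$ variables $h(Z_i,Z_j)-\theta-h_1(Z_i)-h_1(Z_j)$. Each is bounded by $6\sup|h|$ and has conditional mean zero given either of its arguments. They are therefore orthogonal, and their average has second moment $O(n^{-2})$. The average of the $h_1(Z_i)$ has second moment $O(n^{-1})$. Chebyshev's inequality gives both equalities. □

**Proof of Theorem 1:** The first two derivatives of $\psi$ and $\chi$ are continuous with compact support, so $a$, $c$ and $d$ are bounded. The functions $\psi'(z)$ and $z\chi'(z)$ are non-negative and not identically zero. Hence **A3** gives

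$$
a\ge\int\psi'(z)g(z)\,dz>0,\qquad c\ge\iint(z-z')\chi'(z-z')g(z)g(z')\,dz\,dz'>0,
$$

and these lower bounds do not depend on $F$.

Fix a sequence $F_n\in\mathcal F$ and define, for $t\in\mathbb R$ and $s>0$,

$$
S_n(s)=\binom n2^{-1}\sum_{i<j}\chi\Big(\frac{Z_i-Z_j}{s}\Big)-b,\qquad M_n(t,s)=\frac1n\sum_{i=1}^n\psi\Big(\frac{Z_i-t}{s}\Big).
$$

With $\hat s=\hat\sigma_n/\sigma$ and $\hat t=(\hat\mu_n-\mu)/\sigma$, equations (1) read $S_n(\hat s)=0$ and $M_n(\hat t,\hat s)=0$.

At $(t,s)=(0,1)$, the variables $S_n$, $M_n$, $S_n'$, $\partial_tM_n$ and $\partial_sM_n$ have means $0$, $0$, $-c$, $-a$ and $-d$. They are U-statistics or averages of bounded terms, so they differ from their means by $O_p(n^{-1/2})$. On $s\ge1/2$, the second derivatives of $S_n$ and $M_n$ are bounded by a constant depending only on $\chi$ and $\psi$, again because of the compact supports. Thus, for any random $t_n=O_p(n^{-1/2})$ and $s_n=1+O_p(n^{-1/2})$, Taylor's formula yields

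$$
S_n(s_n)=S_n(1)-c(s_n-1)+O_p(n^{-1}), \tag{6}
$$

$$
M_n(t_n,s_n)=M_n(0,1)-at_n-d(s_n-1)+O_p(n^{-1}). \tag{7}
$$

Put $\delta_n=n^{-3/4}$ and $s^*=1+S_n(1)/c=1+O_p(n^{-1/2})$. By (6),

$$
S_n(s^*\pm\delta_n)=\mp c\,\delta_n+O_p(n^{-1}).
$$

So $S_n(s^*-\delta_n)>0>S_n(s^*+\delta_n)$ with probability tending to one. Since $S_n$ is continuous and non-increasing, on this event it has a zero, and all its zeros are within $\delta_n$ of $s^*$. Therefore $\hat s=s^*+O_p(\delta_n)$.

Next put $t^*=[M_n(0,1)-d(\hat s-1)]/a=O_p(n^{-1/2})$. By (7),

$$
M_n(t^*\pm\delta_n,\hat s)=\mp a\,\delta_n+O_p(n^{-1}).
$$

The function $M_n(\cdot,\hat s)$ is continuous and non-increasing, so the same reasoning gives the existence of a zero and $\hat t=t^*+O_p(\delta_n)$. Combining the two approximations,

$$
a\hat t=M_n(0,1)-\frac dc\,S_n(1)+O_p(\delta_n).
$$

By Lemma 1, $S_n(1)=\frac2n\sum_i\bar\chi(Z_i)+O_p(n^{-1})$. Hence $a\hat t=\frac1n\sum_iJ(Z_i)+O_p(\delta_n)$. As $\sqrt n\,\delta_n\to0$, this proves (4). □

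**Proof of Theorem 2:** Let $f_0$ be the density of $F_0$, and let $F\in\mathcal F(\epsilon,F_0)$. The scale equation in (2) is $q_F(\sigma)=1-b$, where

$$
q_F(s)=\mathrm E\Big[1-\chi\Big(\frac{X-Y}{s}\Big)\Big].
$$

The function $q_F$ is continuous, and it is strictly increasing because $F\ge(1-\epsilon)F_0$ and $f_0>0$. Both $X$ and $Y$ come from $F_0$ with probability $(1-\epsilon)^2$, and at least one of them does with probability $1-\epsilon^2$. Since $0\le1-\chi\le\mathbf 1_{[-k,k]}$, it follows that

$$
(1-\epsilon)^2q_{F_0}(s)\le q_F(s)\le\epsilon^2+\sup_y F_0([y-ks,y+ks]).
$$

The left side tends to $(1-\epsilon)^2$ as $s\to\infty$. The right side tends to $\epsilon^2$ as $s\to0$, by the uniform continuity of the distribution function $F_0$. The condition $\epsilon<\epsilon^*$ says precisely that $\epsilon^2<1-b<(1-\epsilon)^2$. Hence $\sigma$ exists, is unique, and lies in an interval $[s_-,s_+]\subset(0,\infty)$ that does not depend on $F$.

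Likewise, $t\mapsto\mathrm E\,\psi((X-t)/\sigma)$ is continuous and strictly decreasing. Since $\epsilon<1/2$, we can choose $R$ with $(1-\epsilon)F_0([-R,R])>1/2$. Put $T=R+rs_+$. At $t=\mp T$, the integrand equals $\pm1$ on $[-R,R]$, which has $F$-probability greater than $1/2$. As $|\psi|\le1$, the expectation is positive at $-T$ and negative at $T$. Hence $\mu$ exists, is unique, and satisfies $|\mu|<T$.

Finally, the distribution of $Z$ dominates the measure with density $(1-\epsilon)\sigma f_0(\mu+\sigma z)$. Because $f_0$ is even and unimodal, **A3** holds with

$$
g(z)=(1-\epsilon)\,s_-\,f_0(T+s_+|z|). \qquad\square
$$

**Proof of Theorem 3:** By Theorem 2, we may apply Theorem 1 to $\mathcal F(\epsilon,F_0)$. In particular, $\lambda=2d/c$ satisfies $|\lambda|\le\Lambda$ for a constant $\Lambda$ independent of $F$, and $|J|\le1+\Lambda$.

We first bound $\tau=[\mathrm EJ^2(Z)]^{1/2}$ from below. Let $w(z)=\mathrm E[1-\chi(z-Z')]\ge0$. By Fubini's theorem, whatever the contamination,

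$$
\int w(z)\,dz=\int[1-\chi(z)]\,dz\le2k.
$$

Since $\bar\chi=1-b-w$, for $z\ge r$ we have

$$
J(z)-J(-z)=2+\lambda\,[w(z)-w(-z)].
$$

Taking $L=r+k\Lambda+1$, we obtain

$$
\int_{-L}^L|J(z)|\,dz\ \ge\ \int_r^L[J(z)-J(-z)]\,dz\ \ge\ 2(L-r)-2k\Lambda\ =\ 2 .
$$

Therefore, by **A3**, $\tau\ge\mathrm E|J(Z)|\ge2g(L)>0$ for every $F$.

It follows that $a/\tau$ is bounded, and (4) and (5) give

$$
\frac{\sqrt n(\hat\mu_n-\mu)}{\sqrt{v(F)}}=\frac1{\sqrt n}\sum_{i=1}^n\frac{J(Z_i)}{\tau}+Uo_p(1).
$$

Along any sequence $F_n$, the $n$ summands are i.i.d. with mean zero and variance one, and they are bounded by a constant independent of $n$. By Lindeberg's theorem and Slutsky's lemma, the right side converges in distribution to $N(0,1)$. Since $\Phi$ is continuous, the distribution functions converge uniformly in $x$ (van der Vaart, 1998, Proposition 2.27 and Lemmas 2.8 and 2.11). The sequence $F_n$ was arbitrary, so the convergence is also uniform in $F$. □
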